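\documentclass{amsart}
\usepackage{amssymb,amsmath,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\vf}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{A Sharp Path-by-Path Stochastic Gradient Descent Theorem for Rough Losses and the Back-Propagation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how rough the sample gradients may be if almost every sequence of samples is to make all bounded runs of stochastic gradient descent converge to stationarity. For Robbins--Monro step sizes, a mean-square H\"older condition of order $1/3$ suffices, even for discontinuous gradients, and every smaller order admits exceptional initial points. We also find the exact step size condition below $1/3$, and obtain a convergent back-propagation algorithm with ordinary weight decay.
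\end{abstract}

\maketitle

\section{A Path-by-Path Convergence Theorem for Stochastic Gradient Descent}

\subsection{Statement of the theorem}

Throughout, $\|\cdot\|$ is the Euclidean norm and $B_r(z)$ is the open ball with center $z$ and radius $r$. The map $g$ below stands for the gradient $\nabla_x f(x,y)$ of a sample loss, or for a measurable choice of subgradient if the loss has kinks.

\begin{theorem}\label{thm-main}
Fix $0<\alpha\leq \frac13$ and put $p=\frac{1+\alpha}{1-\alpha}$, so that $p=2$ when $\alpha=\frac13$. Assume that:
\begin{enumerate}
\item $\{y_k\}_{k=0}^\infty$ are independent samples from a probability measure $\mu$ on a measurable space $\Y$.
\item $F:\R^n\to\R$ is differentiable, $g:\R^n\times\Y\to\R^n$ is measurable, and $\int g(x,\cdot)\,d\mu=\nabla F(x)$ for all $x$. For each $R>0$ there is an $L>0$ such that:
\begin{enumerate}
\item $\|g\|\leq L$ on $B_R(0)\times\Y$, and $\nabla F$ is $L$-Lipschitz on $B_R(0)$.
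\item\label{assumption-osc} For every $z\in B_R(0)$ and $0<r\leq1$, some measurable function $\omega$ on $\Y$ satisfies
\[
\|g(x,y)-g(x',y)\|\leq\omega(y)\ \text{ for all } x,x'\in B_r(z),\ y\in\Y,\qquad \|\omega\|_{L^2(\mu)}\leq Lr^{\alpha}.
\]
\end{enumerate}
\item $\{a_k\}_{k=0}^\infty$ is a fixed bounded sequence of positive numbers.
\end{enumerate}
Given a realization of the samples, call a sequence $\{(x_k,\vf_k)\}_{k=0}^\infty$ an \textbf{admissible run} if $\{x_k\}$ is bounded, $0<\vf_0\leq\vf_1\leq\cdots$, and, with $\eta_k=a_k/\vf_k$,
\begin{equation}\label{eq-sgd}
x_{k+1}=x_k-\eta_k\,g(x_k,y_k),\qquad \sum_{k}\eta_k=\infty,\qquad \sum_k\eta_k^p<\infty .
\end{equation}
Then there is a single event of probability one on which, for \textbf{every} admissible run,
\begin{itemize}
\item $\{F(x_k)\}$ has a finite limit,
\item $\nabla F(x_k)\to0$,
\item all limit points of $\{x_k\}$ are stationary for $F$.
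\end{itemize}
Moreover, for each integer $R\geq1$ there is an integrable random variable $Y_R$ such that, on this event, every admissible run with $\sup_k\|x_k\|\leq R$ and $\vf_0\geq 1/R$ satisfies
\begin{equation}\label{eq-energy}
\sum_k\eta_k\|\nabla F(x_k)\|^2\leq Y_R\Big(1+\sum_k\eta_k^p\Big).
\end{equation}
\end{theorem}

Thus $x_0$ and $\{\vf_k\}$ may be chosen with knowledge of all the samples. The choice $\alpha=\frac13$, $a_k\equiv1$ covers all nonincreasing Robbins--Monro schedules at once. Boundedness can be secured as follows.

\begin{corollary}\label{cor-confined}
In the setting of Theorem \ref{thm-main}, let $\sum a_k=\infty$ and $\sum a_k^p<\infty$. Split the coordinates into blocks, $x=(x^1,\dots,x^l)$ and $g=(g^1,\dots,g^l)$. Assume that for each $i$ and $r>0$ there is an $R_0>0$ such that
\begin{equation}\label{eq-confine}
(x^i)^Tg^i(x,y)\geq0\quad\text{whenever } y\in\Y,\ \ \|x^1\|,\dots,\|x^{i-1}\|\leq r\ \text{ and }\ \|x^i\|\geq R_0 .
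\end{equation}
Then, almost surely, for all $x_0\in\R^n$ and all $\vf_{-1}>0$, the iteration
\begin{equation}\label{eq-algorithm}
\vf_k=\max\{\vf_{k-1},\|g(x_k,y_k)\|\},\qquad x_{k+1}=x_k-\frac{a_k}{\vf_k}g(x_k,y_k)
\end{equation}
is an admissible run, and the conclusions of Theorem \ref{thm-main} hold for it.
\end{corollary}

The next theorem shows that $p$ cannot be increased when $\alpha<\frac13$. In particular, $\frac13$ is the exact regularity threshold for the Robbins--Monro conditions.

\begin{theorem}\label{thm-sharp}
Fix $0<\alpha<\frac13$, put $p=\frac{1+\alpha}{1-\alpha}$, and let $\mu$ be uniform on $\{-1,1\}$. There are an $n$ and a compactly supported $f:\R^n\times\{-1,1\}\to\R$ with the following properties. The gradient $g=\nabla_xf$ is $\alpha$-H\"older in $x$, and $F(x)=\int f(x,\cdot)\,d\mu$ has a Lipschitz gradient. If positive numbers $a_k$ satisfy
\[
\sum a_k^2<\infty,\qquad\sum a_k^p=\infty,\qquad 0\leq a_k-a_{k+1}\leq Ba_k^2\ \text{ for some constant } B,
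\]
then almost surely there is an $x_0$ for which the iterates $x_{k+1}=x_k-a_kg(x_k,y_k)$ are bounded, $\{F(x_k)\}$ diverges, and $\{x_k\}$ has a non-stationary limit point.
\end{theorem}

This applies to $a_k=c(k+1)^{-\gamma}$ for all $c>0$ and $\frac12<\gamma\leq\frac1p$, while Theorem \ref{thm-main} applies for $\frac1p<\gamma\leq1$.

We now compare these statements with earlier work. Wu \cite[Theorem 1.1]{Wu}, building on Bottou \cite[Section 5]{Bottou}, assumes that $g=\nabla_xf$ is locally Lipschitz in $x$, uniformly in $y$, and that \eqref{eq-confine} holds with one block. He obtains the three conclusions for one fixed $x_0$ and one constant $\vf$ that dominates $\|g\|$ on an explicit ball containing the iterates. This is a special case of Corollary \ref{cor-confined} with $\alpha=\frac13$, since $\vf_{-1}=\vf$ gives $\vf_k\equiv\vf$. Xu, Yang and Wu \cite[Theorem 2.6]{XYW} treat manifolds and random $\vf_k$, which must be bounded and independent of the present and future samples.

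For a single non-anticipating run, no continuity of $g$ is needed: see Bertsekas and Tsitsiklis \cite{BT} and, under local hypotheses, Dereich and Kassing \cite{DK}. In all these results the exceptional null set depends on the run. Theorem \ref{thm-sharp} shows that this dependence cannot be removed in general, because in its example each fixed $x_0$ does satisfy the three conclusions almost surely. Our contribution is to find the exact tradeoff between roughness and step size at which it can be removed. We use no Sard-type hypothesis on the critical values of $F$, as the ODE method \cite{Benaim} does. The term ``path-by-path'' is borrowed from the theory of stochastic differential equations begun by Davie \cite{Davie}.

Assumption (\ref{assumption-osc}) allows jumps. If $g(\cdot,y)$ is uniformly Lipschitz on balls that miss a random hypersurface, and this hypersurface meets a given ball of radius $r$ with probability $O(r)$, then the assumption holds even with exponent $\frac12$. Section \ref{sec-bp} contains an example. Finally, some restriction on $\{\vf_k\}$ is necessary. For $g(x,y)=x-y$ with uniform $y=\pm1$, the choice $\vf_k=2+y_k$ moves the zero of the mean update from $0$ to $-\frac12$.

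\subsection{Proof of the theorem}

The main task is to bound the noise accumulated in unit time along all trajectories at once. Gronwall's inequality is not available for rough $g$. Instead, we follow a trajectory by a tower of non-anticipating trackers, one for each scale, which receive occasional corrections. The accumulated noise controls the number of corrections, the number of corrections controls the accumulated noise through a union bound, and this loop can be closed. Chaining through predictable approximations is due to Rakhlin, Sridharan and Tewari \cite{RST}. Cutting a chain where the oscillation becomes large is the adaptive truncation used by Ossiander \cite{Ossiander}.

In the next lemma, $|\cdot|$ is the maximum norm and $|\cdot|_1$ is the $\ell^1$ norm on $\R^d$.

\begin{lemma}\label{lemma-noise}
Let $L,R\geq1$. Assume that:
\begin{itemize}
\item $\Psi:\R^d\to\R^d$ is $L$-Lipschitz, and $\Xi:\R^d\times\Y\to\R^d$ is measurable with $|\Xi|\leq L$ and $\int\Xi(u,\cdot)\,d\mu=0$.
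\item For each $r>0$ there is a measurable $\omega_r:\R^d\times\Y\to[0,2L]$ such that $\|\omega_r(z,\cdot)\|_{L^2(\mu)}\leq Lr^\alpha$, and $|\Xi(u,y)-\Xi(u',y)|\leq\omega_r(z,y)$ whenever $|u-z|,|u'-z|\leq r$.
\item $h_0,\dots,h_{N-1}$ and $b$ are fixed positive numbers with $\sum h_k\leq1$ and $\sum h_k^p\leq b^2\leq1$.
\end{itemize}
For a sequence $u_0,\dots,u_N\in[-R,R]^d$, define its \textbf{defect} $v$ and its accumulated noise $D$ by
\[
v=\sum_{k<N}\big|u_{k+1}-u_k+h_k\big(\Psi(u_k)+\Xi(u_k,y_k)\big)\big|,\qquad D=\max_{m\leq N}\Big|\sum_{k<m}h_k\Xi(u_k,y_k)\Big|.
\]
There is a measurable function $Z\geq1$ of $y_0,\dots,y_{N-1}$, with $\PP(Z>t)\leq Ce^{-t}$, such that
\[
D^2\leq C\big(Z^2b^2+\sqrt b\,v\big)\qquad\text{for all sequences with } v\leq2 .
\]
The constant $C$ depends only on $d,L,R,\alpha$.
\end{lemma}

\begin{proof}
\emph{Step 1: Parameters.} Put $K=8L+6$ and $T=1/(2KL)$. We may assume that $\sum h_k\leq T$. Indeed, group the indices by the value of $\lfloor(h_0+\dots+h_{k-1})/T\rfloor$. There are at most $1+1/T$ groups. Without its last index, each group has sum at most $T$, and the last index contributes at most $Lh_k\leq Lb^{2/p}\leq Lb$ to $D$. So it suffices to treat each shortened group and take the largest $Z$.

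Set $\epsilon=b^{1/\alpha}$ and $\tau=\epsilon/b$. Then $\tau\leq b$ and $\tau^{p-1}=b^2$. Group the indices into \textbf{cells} $I_1,\dots,I_\nu$ by the value of $\lfloor(h_0+\dots+h_{k-1})/\tau\rfloor$, and let $\sigma_i=\sum_{k\in I_i}h_k$. Since $\sigma_i$ is at most $\tau$ plus the last step of $I_i$,
\begin{equation}\label{eq-cells}
\nu\leq2/\tau,\qquad\sigma_i\leq2b,\qquad\sum_i\sigma_i^p\leq2(\nu\tau^p+b^2)\leq6b^2 .
\end{equation}
Fix $\kappa\in[\sqrt b,1]$. No constant below depends on $\kappa$. Let $r_j=2^j\epsilon$, define $J$ by $1\leq r_J<2$, and put, for $0\leq j\leq J$,
\[
\lambda_j=4L\min\big\{\kappa\,2^{-j\alpha/2}r_j,\ b\sqrt{r_j}\big\},\qquad\rho_j=r_j^\alpha/\lambda_j .
\]
Then $\lambda_j\leq4Lr_j$, $\sqrt2\lambda_j\leq\lambda_{j+1}\leq2\lambda_j$, $\rho_{j+1}\leq2^{-1/6}\rho_j$ and $\lambda_J\geq4Lb\geq2L\sigma_i$. Also,
\begin{equation}\label{eq-sums}
\sum_j(J-j+1)^2\lambda_j\leq Cb,\qquad\sum_j(j+1)\frac{\lambda_j}{r_j}\leq C\kappa,\qquad\sum_j\lambda_j\rho_j^pb^2\leq\frac{Cb}{\kappa}.
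\end{equation}
The first two bounds come from the second and first entries of the minimum, respectively. For the third, the identities $\alpha p=(p-1)(1+\alpha)/2$ and $\epsilon^{p-1}=b^{p+1}$ give
\[
\lambda_j\rho_j^pb^2\leq C\Big(b\,\kappa^{1-p}\,2^{-j(p-1)(1/2-\alpha)}+b^{3-p}\,r_j^{(p-1)\alpha/2}\Big),
\]
and $1<p\leq2$.

\smallskip
\emph{Step 2: Trackers.} A \textbf{code} of level $j$ consists of a point $z^j_0\in r_j\Z^d\cap[-R-2,R+2]^d$ and vectors $c^j_1,\dots,c^j_\nu\in\Z^d$. Put $V_j=r_j\sum_i|c^j_i|_1$. The code determines vectors $s^j_i\in\{0,\pm1\}^d$: in each coordinate, $s^j_i$ is the sign of the first nonzero entry among $c^j_i,\dots,c^j_\nu$, or $0$ if there is none.

Given one code of each level, let $V=\max_jV_j$ and define trackers $z^j_k$ recursively. For $k\in I_i$, let
\[
A^j_k=\sum_{k'\in I_i,\ k'\leq k}h_{k'}\,\omega_{Kr_j}(z^j_{k'},y_{k'}).
\]
Write $A^j(I_i)$ for the value at the last index of $I_i$. Level $j$ \textbf{overflows} in $I_i$ if $A^j(I_i)>\lambda_j$, and $O_j$ is the number of cells in which this happens. Level $j$ is \textbf{blocked} at step $k$ if $A^l_k>\lambda_l$ for some $l\geq j$. A blocked level stays blocked until the end of the cell. Level $J$ is never blocked, since $\lambda_J\geq2L\sigma_i$. Set
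\[
\zeta^j_k=\begin{cases}\zeta^{j+1}_k&\text{if level $j$ is blocked at step $k$,}\\ \Xi(z^j_k,y_k)&\text{otherwise,}\end{cases}
\qquad z^j_{k+1}=z^j_k-h_k\big(\Psi(z^j_k)+\zeta^j_k\big),
\]
except that the \textbf{correction} $r_jc^j_i$ is added to $z^j_{k+1}$ when $k$ is the last index of $I_i$. Note that $z^j_k$ depends only on $y_0,\dots,y_{k-1}$ and on the codes of levels $\geq j$. Finally, put
\[
X^j_i=\sum_{k\in I_i}h_k(\zeta^j_k-\zeta^{j+1}_k)\,\mathbf 1\{|z^j_k-z^{j+1}_k|\leq Kr_{j+1}\}\quad(j<J),\qquad X^J_i=\sum_{k\in I_i}h_k\zeta^J_k .
\]

\smallskip
\emph{Step 3: A union bound over codes.} Fix $j$ and codes of levels $j,\dots,J$. Let $\E_i$ be the expectation conditioned on the samples preceding $I_i$, and let $\pi_i=(\sigma_i\rho_j)^p$. Minkowski's inequality gives $\E_i[A^l(I_i)^p]\leq C(\sigma_ir_l^\alpha)^p$ for $l\geq j$. By Markov's inequality, the event $\mathcal B_i$ that level $j$ is blocked at some step of $I_i$ has conditional probability at most $C\sum_{l\geq j}(\sigma_i\rho_l)^p\leq C\pi_i$. We claim that
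\begin{equation}\label{eq-moments}
|X^j_i|\leq2\lambda_j,\qquad\E_i|X^j_i|^2\leq C\lambda_j^2\pi_i,\qquad|\E_iX^j_i|\leq C\lambda_j\pi_i .
\end{equation}
For $j=J$ this holds because $\E_iX^J_i=0$, $|X^J_i|\leq L\sigma_i\leq\lambda_J$ and $r_J\geq1$. For $j<J$, the difference $\zeta^j_k-\zeta^{j+1}_k$ equals $\Xi(z^j_k,y_k)-\Xi(z^{j+1}_k,y_k)$ times the indicator that level $j$ is not blocked at step $k$. So $|X^j_i|\leq\min\{\lambda_{j+1},A^{j+1}(I_i)\}$, which gives the first two bounds. Now replace this indicator by the indicator that level $j$ is not blocked at any earlier step of the cell. This turns $X^j_i$ into a sum of martingale differences and changes it by at most $A^{j+1}(I_i)\mathbf 1_{\mathcal B_i}$. By H\"older's inequality, $|\E_iX^j_i|\leq C\sigma_ir_j^\alpha\pi_i^{1-1/p}=C\lambda_j\pi_i$. This proves \eqref{eq-moments}.

For nonrandom $s_i\in\{0,\pm1\}^d$, let $\phi_i=\mathbf 1\{\text{level $j$ overflows in }I_i\}+s_i^TX^j_i/\lambda_j$. Since $|\phi_i|\leq2d+1$,
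\[
\E_ie^{\phi_i}\leq1+\E_i\phi_i+C\E_i\phi_i^2\leq e^{C\pi_i}.
\]
The maximal inequality for nonnegative supermartingales and \eqref{eq-cells} yield, for every $H\geq0$,
\begin{equation}\label{eq-ville}
\PP\Big(\max_m\sum_{i\leq m}\phi_i>H+C\rho_j^pb^2\Big)\leq e^{-H}.
\end{equation}

There are at most $e^{C(J-l+1)}$ choices of $z^l_0$. Furthermore, $\sum_{c\in\Z}2^{-(l+1)|c|}\leq\exp(2^{1-l})$ and $2^{-l}\nu\leq2b/r_l$. So, for a suitable $C$, the numbers
\[
H_l=C(J-l+1+b/r_l)+(l+1)V_l/r_l
\]
satisfy $\sum e^{-H_l}\leq\frac12$, where the sum is over all codes of level $l$. Let $t\geq1$. Apply \eqref{eq-ville} with $H=t+H_j+\dots+H_J$ to all $j$, all codes, and the following choices of $\{s_i\}$: zero, a constant signed coordinate vector, and $\pm\{s^{j+1}_i\}$ if $j<J$. Outside an event of probability at most $(2d+3)e^{-t}$, we get that, for all codes and all $j$, each of
\begin{equation}\label{eq-good}
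\lambda_jO_j,\qquad\max_m\Big|\sum_{i\leq m}X^j_i\Big|,\qquad\Big|\sum_i(s^{j+1}_i)^TX^j_i\Big|\quad(j<J)
\end{equation}
is at most $\Lambda_j:=\lambda_j(t+H_j+\dots+H_J+C\rho_j^pb^2)$. Since $H_j+\dots+H_J\leq C(J-j+1)^2+C(j+1)(b+V)/r_j$, the bounds \eqref{eq-sums} give
\begin{equation}\label{eq-Lambda}
\Lambda:=\sum_j\Lambda_j\leq C(tb+b/\kappa+\kappa V).
\end{equation}
From now on, fix samples outside this exceptional event and any sequence $\{u_k\}$.

\smallskip
\emph{Step 4: Fitting the trackers to $\{u_k\}$.} Write $z^{-1}_k=u_k$. Choose $z^0_0,\dots,z^J_0$ successively so that $|z^{j-1}_0-z^j_0|\leq r_j/2$. At the end of each cell, choose the corrections in the order $j=0,\dots,J$, one coordinate at a time, by the following rule. Let $e$ be the coordinate of $z^{j-1}-z^j$ just before $z^j$ is corrected. If $|e|<2r_j$, make no correction. Otherwise, make the correction that keeps the sign of $e$ and brings $|e|$ into $[r_j,2r_j)$. Thus $|z^{j-1}-z^j|\leq2r_j$ at the start of every cell.

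For $1\leq j\leq J$, induction on $k$ within a cell gives
\begin{equation}\label{eq-close}
|z^{j-1}_k-z^j_k|\leq2r_j+LTKr_j+\lambda_j\leq\tfrac12Kr_j .
\end{equation}
Here the noise terms contribute at most $\lambda_j$, because they cancel once level $j-1$ is blocked. So the indicators in the definition of $X^j_i$ all equal $1$, and $|z^j_k-z^l_k|\leq Kr_l$ for $0\leq j\leq l$.

Let $v_i$ be the part of $v$ coming from $I_i$. Put $\Delta_i=\sum_{k\in I_i}h_k|\Xi(u_k,y_k)-\zeta^0_k|$ and $\Delta=\sum_i\Delta_i$. Given $i$, let $l$ be the least level that is never blocked in $I_i$ and satisfies $v_i\leq r_l$. The same induction gives
\[
|u_k-z^l_k|\leq4r_l+v_i+LTKr_l+\lambda_l\leq Kr_l\qquad(k\in I_i).
\]
Each $\zeta^0_k$ with $k\in I_i$ equals $\Xi(z^j_k,y_k)$ for some $j\leq l$. Hence $\Delta_i\leq A^l(I_i)\leq\lambda_l$. If there is no such level, then $v_i>r_J$; we take $l=J$ and still have $\Delta_i\leq2L\sigma_i\leq\lambda_l$. In both cases, if $l\geq1$, then either $v_i>r_{l-1}$ or level $l-1$ overflows in $I_i$. Therefore
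\begin{equation}\label{eq-Delta}
\Delta\leq\nu\lambda_0+\sum_{j<J}\lambda_{j+1}\Big(\frac v{r_j}+O_j\Big)\leq C(b+\kappa v)+2\Lambda .
\end{equation}
An incomplete cell contributes at most $2Lb$ to $D$, and $\zeta^0_k=\sum_{j<J}(\zeta^j_k-\zeta^{j+1}_k)+\zeta^J_k$. So
\begin{equation}\label{eq-D}
D\leq2Lb+\Delta+\Lambda\leq C(\kappa v+tb+b/\kappa+\kappa V).
\end{equation}

\smallskip
\emph{Step 5: Counting the corrections.} Fix a level $j$ and one coordinate, and drop both from the notation. Let $e_0$ be the initial value of $z^{j-1}-z^j$, let $e_i$ be its value after the corrections that end $I_i$, and let $\delta_i=e_i-e_{i-1}+r_jc_i$. Suppose that $c_i\neq0$, and let $i'$ be the previous index with $c_{i'}\neq0$, or $0$ if there is none. Then
\[
\sum_{i'<m\leq i}s_m\delta_m=s_i(r_jc_i+e_i-e_{i'})\geq r_j|c_i|+|e_i|-|e_{i'}|.
\]
We have $|e_0|\leq r_j/2$, and $|e_i|\geq r_j$ after a nonzero correction. So, unless all $c_i$ and $s_i$ vanish,
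\begin{equation}\label{eq-count}
r_j\sum_i|c_i|+\frac{r_j}2\leq\sum_is_i\delta_i .
\end{equation}
For $j\geq1$, $\delta_i$ is a coordinate of
\[
r_{j-1}c^{j-1}_i-X^{j-1}_i-\sum_{k\in I_i}h_k\big(\Psi(z^{j-1}_k)-\Psi(z^j_k)\big).
\]
By \eqref{eq-close}, the terms with $\Psi$ contribute at most $r_j/2$ to \eqref{eq-count}. Summing over the coordinates and using \eqref{eq-good}, we get $V_j\leq V_{j-1}+\Lambda_{j-1}$.

For $j=0$, let $m_i=\max_{k\in I_i}|u_k-z^0_k|$. Then $m_i\leq2r_0+v_i+\Delta_i+L\sigma_im_i$, so $m_i\leq2(2r_0+v_i+\Delta_i)$. By \eqref{eq-count},
\[
V_0\leq d\Big(v+\Delta+L\sum_i\sigma_im_i\Big)\leq C(b+v+\Delta).
\]
With \eqref{eq-Lambda} and \eqref{eq-Delta}, this shows that $V\leq V_0+\Lambda\leq C_1(v+tb+b/\kappa+\kappa V)$ for a constant $C_1\geq1$. Let $\kappa_0=1/(2C_1)$. If $\kappa\leq\kappa_0$, the last term can be absorbed because $V$ is finite, and \eqref{eq-D} becomes
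\[
D\leq C(\kappa v+tb+b/\kappa).
\]

If $\sqrt b>\kappa_0$, the lemma is trivial since $D\leq L$. Otherwise, use $\kappa=\kappa_0$ when $v\leq\sqrt b$, and $\kappa=\sqrt b$ when $\sqrt b<v\leq2$. Both cases give $D^2\leq C(t^2b^2+\sqrt b\,v)$. Let $Z$ be the least integer $t\geq1$ for which the samples avoid the exceptional events of Step 3 for both values of $\kappa$.
\end{proof}

We return to Theorem \ref{thm-main}. Fix an integer $R\geq1$. In the next two lemmas, a \emph{run} is an admissible run with $\sup\|x_k\|\leq R$ and $\vf_0\geq1/R$, and constants do not depend on the run or on the samples. Let $A=\sup a_k$. Replacing $a_k,\vf_k,g,F$ by $a_k/(2A),R\vf_k,2ARg,2ARF$ does not change the iterates. So we assume that $a_k\leq\frac12$ and $\vf_0\geq1$. We also assume that $\sum a_k=\infty$, since otherwise there are no runs.

A non-summable sequence with terms in $(0,\frac12]$ cuts the nonnegative integers into consecutive intervals, each ending as soon as its sum exceeds $\frac12$. We call these the \textbf{windows} of the sequence. Their sums lie in $(\frac12,1]$. For a run and a finite interval $I$, put
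\[
\xi_k=g(x_k,y_k)-\nabla F(x_k),\qquad D(I)=\max_{\text{intervals }I'\subset I}\Big\|\sum_{k\in I'}\eta_k\xi_k\Big\|,\qquad Q=1+\sum_k\eta_k^p .
\]

\begin{lemma}\label{lemma-sum}
There is an integrable random variable $Y\geq1$ such that, almost surely, every run satisfies $\sum_WD(W)^2\leq CYQ$, where $W$ ranges over the windows of $\{\eta_k\}$.
\end{lemma}

\begin{proof}
For $u=(x,\theta)\in[-R,R]^n\times[0,1]$, let
\[
\Psi(u)=(\theta\nabla F(x),0),\qquad\Xi(u,y)=\big(\theta(g(x,y)-\nabla F(x)),0\big).
\]
Extend both maps to $\R^{n+1}$ by projecting coordinatewise onto this box. They satisfy the hypotheses of Lemma \ref{lemma-noise} for some $L$. Indeed, for small $r$, Assumption (\ref{assumption-osc}) on balls of radius $Cr$ around the points of a grid of mesh $r$ gives a function $\omega_r$ that is piecewise constant in $z$. For the remaining $r$, a constant will do.

For $j\geq0$, let $I_{j,1},I_{j,2},\dots$ be the windows of the nonrandom sequence $\{2^{-j}a_k\}_k$. Put
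\[
b_{j,i}^2=\sum_{k\in I_{j,i}}(2^{-j}a_k)^p,\qquad S_{j,m}=\sum_{i\leq m}b_{j,i}^2,\qquad\beta_j=2^{-j(p-1)/2},
\]
so that $b_{j,i}\leq\beta_j$. Let $Z_{j,i}$ be given by Lemma \ref{lemma-noise} for the steps $2^{-j}a_k$, $k\in I_{j,i}$. For fixed $j$ these variables are independent, and their eighth moments are uniformly bounded. By Doob's inequality,
\[
M_j=\sup_m\Big|\sum_{i\leq m}\frac{b_{j,i}^2(Z_{j,i}^4-\E Z_{j,i}^4)}{1+S_{j,i}}\Big|\quad\text{satisfies}\quad\E M_j^2\leq C\beta_j^2\sum_i\frac{b_{j,i}^2}{(1+S_{j,i})^2}\leq C\beta_j^2 .
\]
So $Y=1+\sum_jM_j$ is integrable. Summation by parts gives, for all $j$ and $m$,
\begin{equation}\label{eq-parts}
\sum_{i\leq m}Z_{j,i}^4b_{j,i}^2\leq CS_{j,m}+2M_j(1+S_{j,m}).
\end{equation}

Now take any run. The sets $P_j=\{k\mid2^j\leq\vf_k<2^{j+1}\}$ are intervals, possibly empty or infinite. Let $m_j\leq\infty$ be the supremum of the $i$ such that $I_{j,i}$ meets $P_j$, with $m_j=0$ if $P_j$ is empty. Since $\{\vf_k\}$ is nondecreasing,
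\[
\sum_jS_{j,m_j}\leq\sum_j\Big(\beta_j^2+\sum_{k:\,\vf_k<2^{j+1}}(2^{-j}a_k)^p\Big)\leq CQ .
\]
By \eqref{eq-parts},
\begin{equation}\label{eq-Z}
\sum_j\sum_{i\leq m_j}Z_{j,i}^4b_{j,i}^2\leq CYQ .
\end{equation}

If $P_j=[s,t)$ is not empty, define $u_k=(x_s,0)$ for $k<s$, $u_k=(x_k,2^j/\vf_k)$ for $s\leq k<t$, and $u_k=(x_t,0)$ for $k\geq t$. With steps $2^{-j}a_k$, the defect of this sequence is the total variation of its last coordinate, which is at most $2$. Let $v_{j,i}$ be the part of the defect coming from $I_{j,i}$. Call each nonempty set $P=P_j\cap I_{j,i}$ a \emph{piece}. Lemma \ref{lemma-noise} gives
\[
D(P)^2\leq C\big(Z_{j,i}^2b_{j,i}^2+\beta_j^{1/2}v_{j,i}\big).
\]
By \eqref{eq-Z}, it follows that $\sum_PD(P)^2\leq CYQ$. Inequality \eqref{eq-Z} also gives $Z_{j,i}^2b_{j,i}^2\leq C\beta_j\sqrt{YQ}$, so each piece of $P_j$ has $D(P)\leq C\beta_j^{1/4}\sqrt{YQ}$.

Call a piece \emph{full} if it equals $I_{j,i}$, and \emph{partial} otherwise. Each $P_j$ has at most two partial pieces, so $\sum_{P\text{ partial}}D(P)\leq C\sqrt{YQ}$. The sum of $\eta_k$ is at most $1$ over any piece, and exceeds $\frac14$ over a full piece. Hence a window $W$ meets at most five full pieces, and a piece meets at most three windows. Since $D(W)\leq\sum_{P\cap W\neq\emptyset}D(P)$,
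\[
\sum_WD(W)^2\leq30\sum_{P\text{ full}}D(P)^2+18\Big(\sum_{P\text{ partial}}D(P)\Big)^2\leq CYQ.\qedhere
\]
\end{proof}

The remaining argument is deterministic. It is a form of the time window method of Tadi\'c \cite{Tadic} and of Qiu, Ma and Milzarek \cite{QMM}.

\begin{lemma}\label{lemma-descent}
For a run and a window $W=[s,t)$ of $\{\eta_k\}$, put $G(W)=\sum_{k\in W}\eta_k\|\nabla F(x_k)\|^2$. Then
\begin{gather}
\max_{s\leq k\leq t}\big(\|x_k-x_s\|+\|\nabla F(x_k)\|\big)\leq C\big(\sqrt{G(W)}+D(W)\big),\label{eq-osc}\\
F(x_t)\leq F(x_s)-\tfrac14G(W)+CD(W)^2+C\sum_{k\in W}\eta_k^p.\label{eq-descent}
\end{gather}
\end{lemma}

\begin{proof}
Write $G=G(W)$ and $D=D(W)$. By the Cauchy--Schwarz inequality, any two of $x_s,\dots,x_t$ are within $\sqrt G+D$ of each other. Some $k\in W$ has $\|\nabla F(x_k)\|^2\leq2G$. As $\nabla F$ is Lipschitz on bounded sets, \eqref{eq-osc} follows.

Let $w_k=x_k+\sum_{s\leq l<k}\eta_l\xi_l$. Then $w_s=x_s$, $\|w_k-x_k\|\leq D\leq C$ and $w_{k+1}=w_k-\eta_k\nabla F(x_k)$. So
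\[
F(w_{k+1})\leq F(w_k)-\eta_k\nabla F(w_k)^T\nabla F(x_k)+C\eta_k^2\leq F(w_k)-\frac{\eta_k}2\|\nabla F(x_k)\|^2+C\eta_kD^2+C\eta_k^p .
\]
By \eqref{eq-osc}, we also have $F(x_t)\leq F(w_t)+\|\nabla F(x_t)\|D+CD^2\leq F(w_t)+\frac14G+CD^2$. Adding these inequalities gives \eqref{eq-descent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Work on the event where, for every integer $R$, the conclusion of Lemma \ref{lemma-sum} holds and $Y<\infty$. Each admissible run is a run for some $R$, and $\{F(x_k)\}$ is bounded. Summing \eqref{eq-descent} over the windows gives \eqref{eq-energy}. The error terms in \eqref{eq-descent} are summable, so $F$ converges along the starting points of the windows. Since $G(W)\to0$ and $D(W)\to0$, inequality \eqref{eq-osc} shows that the whole sequence $\{F(x_k)\}$ converges and that $\nabla F(x_k)\to0$. The third conclusion follows from the continuity of $\nabla F$.
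\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-confined}]
We apply the argument of \cite[Lemma 1.2]{Wu} to one block after another. Note that $\|x_{k+1}-x_k\|\leq a_k\leq A$. Suppose that the blocks preceding the $i$-th have norms at most $r$ for all $k$, and take $R_0$ from \eqref{eq-confine}. If $\|x^i_k\|\leq R_0$, then $\|x^i_{k+1}\|^2\leq R_0^2+2AR_0+a_k^2$. Otherwise, $\|x^i_{k+1}\|^2\leq\|x^i_k\|^2+a_k^2$. Hence
\[
\|x^i_k\|^2\leq\max\{\|x^i_0\|^2,\ R_0^2+2AR_0\}+\sum_{j<k}a_j^2 .
\]
By induction on $i$, $\{x_k\}$ is bounded. So $\{\vf_k\}$ is bounded too, and the run is admissible.
\end{proof}

\section{Exceptional Initial Points below the Exponent $1/3$}

This section proves Theorem \ref{thm-sharp}. Put
\[
b_k=a_k^{\alpha/(1-\alpha)},\qquad r_k=a_kb_k,\qquad\text{so that}\qquad r_k^\alpha=b_k,\qquad a_kb_k^2=a_k^p .
\]
We first construct an $F$ for which pushes of size $r_k$ can drive gradient descent around a loop forever. We then construct noise for which these pushes can be stored in the initial point. Neither construction depends on $\{a_k\}$.

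\subsection{The mean loss}

Following the idea of Whitney's example \cite{Whitney}, we let $F$ increase along an arc of stationary points. We use two classical facts.
\begin{itemize}
\item By Assouad's embedding theorem \cite{Assouad}, there are $m$, $C$ and $\sigma:\R/\Z\to\R^m$ with $\sigma(0)=0$ and $C^{-1}\operatorname{dist}(t,t')\leq\|\sigma(t)-\sigma(t')\|^2\leq C\operatorname{dist}(t,t')$.
\item Let $\Gamma\subset\R^n$ be compact, and let $F:\Gamma\to\R$ and $P:\Gamma\to\R^n$ satisfy
\begin{equation}\label{eq-whitney}
\|P(x')-P(x)\|\leq C\|x'-x\|,\qquad|F(x')-F(x)-P(x)^T(x'-x)|\leq C\|x'-x\|^2 .
\end{equation}
By Whitney's extension theorem \cite[Chapter VI]{Stein} and a cutoff, $F$ extends to a compactly supported function whose gradient is Lipschitz and equals $P$ on $\Gamma$.
\end{itemize}
Let $n=m+1$. Let $\Gamma$ be the union of the segment $[0,1]\times\{0\}$ and the arc $\gamma(t)=(t,\sigma(t))$, $0\leq t\leq1$. They meet only at their endpoints, and $\|\gamma(t)-\gamma(t')\|^2$ is comparable to $|t-t'|$. Put $\psi(t)=3t^2-2t^3$. On $\Gamma$, let $F$ be $\psi$ of the first coordinate. Let $P=0$ on the arc and $P(t,0)=(\psi'(t),0)$ on the segment.

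Condition \eqref{eq-whitney} is clear for two points of the segment and for two points of the arc. Let $x$ lie on the segment, let $x'=\gamma(t)$, and let $e\in\{0,1\}$ be nearest to $t$. Then
\[
\|x'-\gamma(e)\|\leq C|t-e|^{1/2}\leq C\|\sigma(t)\|\leq C\|x'-x\|.
\]
So both points lie within $C\|x'-x\|$ of the common endpoint $\gamma(e)$, where $P$ vanishes. Comparing each of them with $\gamma(e)$ gives \eqref{eq-whitney}, in either order. Fix an extension $F$, a Lipschitz constant $M$ for $\nabla F$, and let $U$ be the convex hull of $\Gamma$.

\begin{lemma}\label{lemma-loop}
For every large $k_0$ there is a nonrandom sequence $\{u_k\}_{k\geq k_0}$ in $U$ that has $(0,0)$, $(\frac12,0)$ and $(1,0)$ among its limit points and satisfies
\begin{equation}\label{eq-push}
\|u_{k+1}-u_k+a_k\nabla F(u_k)\|\leq r_k/2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $k_0$ so large that $6a_k\leq1$ and $2Ba_k\leq1$ for $k\geq k_0$. Start at $\gamma(0)$ and alternate between two phases.

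\emph{Ascent.} If $u_s=\gamma(t)$ with $t<1$, choose $s'$ with $1\leq\sum_{s\leq k<s'}a_k\leq2$. Since $a_{k+1}\geq a_k(1-Ba_k)$, we have $b_k\geq cb_s$ on $[s,s')$, where $c>0$ depends only on $B$. Move along the chord from $u_s$ to $u_{s'}=\gamma(\min\{1,t+\delta^2b_s^2\})$, with steps proportional to $a_k$. The chord has length at most $C\delta b_s$, and $\nabla F(u_s)=0$. So the left side of \eqref{eq-push} is at most $C(1+M)\delta a_kb_s$, which is at most $r_k/2$ for a small fixed $\delta$. Since $2b_s^2\geq\sum_{s\leq k<s'}a_k^p$ and $\sum a_k^p=\infty$, finitely many such moves reach $\gamma(1)=(1,0)$.

\emph{Descent.} From $u_k=(t,0)$, go to $u_{k+1}=(\max\{0,t-a_k\psi'(t)-r_k/2\},0)$. As $0\leq a_k\psi'(t)\leq t$, inequality \eqref{eq-push} holds. Since $\sum r_k=\infty$, we return to $(0,0)$ in finitely many steps.

The step lengths tend to zero, so $(\frac12,0)$ is also a limit point.
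\end{proof}

\subsection{The noise}

The Weierstrass function $W(t)=24\sum_{j\geq0}10^{-j\alpha}\cos(10^j\pi t)$ is bounded and $\alpha$-H\"older. For $0<r\leq1$, its oscillation on any closed interval of length $2r$ is at least $8r^\alpha$. To see this, choose $l\geq0$ with $10^{-l}\leq r<10^{1-l}$, and compare two consecutive multiples of $10^{-l}$ in the interval. The terms of the sum with $j>l$ agree. The term with $j=l$ changes by $2\cdot10^{-l\alpha}$. The remaining terms change in total by at most $\pi10^{-l\alpha}/(10^{2/3}-1)<10^{-l\alpha}$. So $W$ changes by at least $24(r/10)^\alpha\geq8r^\alpha$.

Let $\chi$ be smooth, compactly supported, and equal to $1$ within distance $2$ of $U$. Writing $x^{(i)}$ for the coordinates of $x$, define
\[
f(x,y)=F(x)+y\,\chi(x)\sum_{i=1}^n\int_0^{x^{(i)}}W(t)\,dt,\qquad T_k(x)=x-a_k\nabla_xf(x,y_k).
\]
This $f$ has the regularity claimed in Theorem \ref{thm-sharp}, and its mean is $F$. Let $Q_k(z)=z+[-r_k,r_k]^n$. Let $m_k(z)\in\R^n$ have as its $i$-th coordinate the average of the maximum and the minimum of $W$ on $[z^{(i)}-r_k,z^{(i)}+r_k]$.

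\begin{lemma}\label{lemma-cover}
Let $k$ be large, let $\operatorname{dist}(z,U)\leq1$, and put $\hat z=z-a_k\nabla F(z)-a_ky_km_k(z)$. If $\|z'-\hat z\|\leq r_k$, then $Q_{k+1}(z')\subset T_k(Q_k(z))$.
\end{lemma}

\begin{proof}
Assume that $\sqrt n\,r_k<1$ and $\sqrt nMa_k\leq1$. For $x\in Q_k(z)$, the $i$-th coordinate of $T_k(x)-\hat z$ differs by at most $2r_k$ from
\[
-a_ky_k\big(W(x^{(i)})-m_k(z)^{(i)}\big).
\]
This function of $x^{(i)}$ takes a value $\geq4a_kr_k^\alpha=4r_k$ at one point of $[z^{(i)}-r_k,z^{(i)}+r_k]$, and a value $\leq-4r_k$ at another. These $n$ pairs of points span a box in $Q_k(z)$. On its $i$-th pair of opposite faces, the $i$-th coordinate of $T_k-\hat z$ is $\geq2r_k$ and $\leq-2r_k$, respectively. By the Poincar\'e--Miranda theorem, the image of the box contains $\hat z+[-2r_k,2r_k]^n$. Since $r_{k+1}\leq r_k$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
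Let $K=B+1$, let $k_0$ be large, and take $\{u_k\}$ from Lemma \ref{lemma-loop}. Define
\[
w_{k_0}=0,\qquad z_k=u_k+w_k,\qquad w_{k+1}=(1-Ka_k)w_k-a_ky_km_k(z_k).
\]
Each $w_k$ is a linear combination, with nonrandom coefficients, of the bounded martingale differences $y_lm_l(z_l)$. Let $s_k$ be the sum of the squares of these coefficients. Then $s_k\leq a_k$ by induction, because
\[
s_{k+1}\leq(1-Ka_k)a_k+a_k^2=a_k-Ba_k^2\leq a_{k+1}.
\]
Since $p<2$, Azuma's inequality gives
\[
\PP\Big(\|w_k\|>\frac{b_k}{2(K+M)}\Big)\leq2n\exp(-c\,a_k^{p-2})\leq Ca_k^2,
\]
with constants independent of $k_0$. So, with probability at least $1-C\sum_{k\geq k_0}a_k^2$, we have $\|w_k\|\leq b_k/(2K+2M)$ for all $k\geq k_0$. On this event, $\hat z_k=z_k-a_k\nabla F(z_k)-a_ky_km_k(z_k)$ satisfies
\[
\|z_{k+1}-\hat z_k\|=\|u_{k+1}-u_k+a_k\nabla F(z_k)-Ka_kw_k\|\leq\frac{r_k}2+(K+M)a_k\|w_k\|\leq r_k .
\]
By Lemma \ref{lemma-cover}, $Q_{k+1}(z_{k+1})\subset T_k(Q_k(z_k))$ for all $k\geq k_0$. Thus, for each $N$, the points $x_{k_0}$ whose iterates satisfy $x_k\in Q_k(z_k)$ for $k_0\leq k\leq N$ form a nonempty compact set. These sets are nested, so they have a common point. Each $T_k$ differs from the identity by a bounded continuous map, and is therefore surjective by Brouwer's theorem. So this point is the $k_0$-th iterate of some $x_0$.

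For this $x_0$ we have $x_k-u_k\to0$. Hence $\{x_k\}$ is bounded, $\{F(x_k)\}$ accumulates at both $0$ and $1$, and $\{x_k\}$ accumulates at $(\frac12,0)$, where $\|\nabla F\|=\frac32$. Letting $k_0\to\infty$ shows that such an $x_0$ exists almost surely.
\end{proof}

\section{Back-Propagation with Weight Decay for Acyclic Neural Networks}\label{sec-bp}

To satisfy the one-block form of \eqref{eq-confine}, Wu \cite[Corollary 3.4]{Wu} adds to the squared error a penalty that grows faster than $\|\lambda\|^{H+1}$, where $\lambda$ is the vector of weights and $H$ is the height of the network. Corollary \ref{cor-confined} permits the usual penalty $\delta\|\lambda\|^2$ at every height. It also permits the absolute error, whose gradient is discontinuous. For earlier boundedness results with such a penalty, see Zhang and Wu \cite{ZW}. Bounding the output weights first is a familiar device for networks with one hidden layer.

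\subsection{Acyclic neural networks}

We use the networks of \cite[Section 3]{Wu}. Take a finite acyclic directed graph without isolated vertices. Its sources are the inputs, its sinks are the outputs, and the other vertices are hidden. An edge $e$ runs from $s(e)$ to $t(e)$ and carries a weight $\lambda(e)$. The values $z(v)$ at the inputs form a vector $\mathbf x$. At every other vertex,
\[
z(v)=\sigma_v\Big(\sum_{t(e)=v}\lambda(e)z(s(e))\Big),
\]
where $\sigma_v$ is the identity if $v$ is an output. The output values form the vector $\mathcal N(\mathbf x,\lambda)$. The height $h(v)$ is the length of the longest directed path starting at $v$.

\subsection{Back-propagation with weight decay}

\begin{proposition}\label{prop-bp}
Fix $\delta>0$. Assume that:
\begin{enumerate}
\item For each hidden $v$, $\sigma_v$ is bounded, and $\sigma_v'$ is bounded and Lipschitz.
\item The input--label pairs $y_k$ are independent copies of a bounded random vector $y=(\mathbf x,\mathbf w)$.
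\item Either $E(\mathbf z,\mathbf w)=\|\mathbf z-\mathbf w\|^2$, or $E(\mathbf z,\mathbf w)=\sum_i|z_i-w_i|$ and each $w_i$ has a uniformly bounded conditional density given $\mathbf x$.
\item $a_k>0$, $\sum a_k=\infty$ and $\sum a_k^2<\infty$.
\end{enumerate}
Let $f(\lambda,y)=E(\mathcal N(\mathbf x,\lambda),\mathbf w)+\delta\|\lambda\|^2$ and $F(\lambda)=\E f(\lambda,y)$. Let $g=\nabla_\lambda f$ be computed by back-propagation, with the derivative of $|\cdot|$ at $0$ taken to be $0$. Then, almost surely, for all initial weights $\lambda_0$ and all $\vf_{-1}>0$, the weights $\lambda_k$ generated by \eqref{eq-algorithm} are bounded, and
\begin{itemize}
\item $\{F(\lambda_k)\}$ has a finite limit,
\item $\nabla F(\lambda_k)\to0$,
\item all limit points of $\{\lambda_k\}$ are stationary for $F$.
\end{itemize}
\end{proposition}

\begin{proof}
We check the hypotheses of Corollary \ref{cor-confined} with $\alpha=\frac13$. On bounded sets of weights, $\mathcal N$ and $\nabla_\lambda\mathcal N$ are bounded and Lipschitz in $\lambda$, uniformly in $\mathbf x$. For each $\lambda$, the loss is almost surely differentiable at $\lambda$, so $\nabla F=\E g$ by dominated convergence. This settles Assumption (2) of Theorem \ref{thm-main} for the squared error. For the absolute error, let $\Phi_i(\cdot\mid\mathbf x)$ be the conditional distribution function of $w_i$. Then
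\[
\nabla F(\lambda)=\sum_i\E\big[(2\Phi_i(\mathcal N_i\mid\mathbf x)-1)\nabla_\lambda\mathcal N_i\big]+2\delta\lambda
\]
is locally Lipschitz. The oscillation of $g(\cdot,y)$ on $B_r(\lambda)$ is at most $Cr+C\sum_i\mathbf 1\{|\mathcal N_i(\mathbf x,\lambda)-w_i|\leq Cr\}$. For $r\leq1$, this has $L^2$ norm at most $Cr^{1/2}\leq Cr^{1/3}$.

It remains to check \eqref{eq-confine}. For $j=0,1,\dots$, let the block $\lambda^j$ consist of the weights of the edges with $h(t(e))=j$. The output $\mathbf z=\mathcal N(\mathbf x,\lambda)$ is linear in $\lambda^0$. Since the labels are bounded, both error functions satisfy
\[
(\lambda^0)^Tg^0=\mathbf z^T\nabla_{\mathbf z}E(\mathbf z,\mathbf w)+2\delta\|\lambda^0\|^2\geq-C+2\delta\|\lambda^0\|^2 .
\]
Now let $j\geq1$ and $\|\lambda^0\|,\dots,\|\lambda^{j-1}\|\leq r$. The values at the input and hidden vertices are bounded regardless of the weights. So $\mathbf z$ and $\nabla_{\mathbf z}E$ are bounded in terms of $r$. The back-propagation formulas are
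\[
\frac{\partial E}{\partial z(v)}=\sum_{s(e)=v}\frac{\partial E}{\partial z(t(e))}\,\sigma_{t(e)}'\,\lambda(e),\qquad\frac{\partial E}{\partial\lambda(e)}=\frac{\partial E}{\partial z(t(e))}\,\sigma'_{t(e)}\,z(s(e)),
\]
where $\sigma'_{t(e)}$ is evaluated at the weighted input of $t(e)$. Every edge leaving $v$ has $h(t(e))<h(v)$. By induction on the height, $\partial E/\partial z(v)$ is bounded in terms of $r$ whenever $h(v)\leq j$. Hence $\|\nabla_{\lambda^j}E\|\leq C_r$, and
\[
(\lambda^j)^Tg^j\geq2\delta\|\lambda^j\|^2-C_r\|\lambda^j\|\geq0\qquad\text{for }\|\lambda^j\|\geq C_r/(2\delta).\qedhere
\]
\end{proof}

\end{document}
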